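# Memory and Resolution Limits in Statistical Inference of Communities in Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods for community detection in temporal networks tie layers together through a prior on community assignments. Faust, Amini, and Porter traced the poor recovery of large and small communities to priors with localized community-size distributions, and they proposed the layerwise-exchangeable count-splitting (LECS) prior as a remedy. We show that there is a second source of bias, which delocalization does not remove. We study the exact posterior for $n$-node stochastic block models with fixed numbers of layers and labels and with mean degree of order $d$, where $\log n\ll d\ll n$. For every exchangeable prior with finite memory that lets communities persist for longer than that memory, we exhibit an evolution on which the posterior splits a large community and loses a small one. This occurs even if the number of communities is known and the small community is an isolated clique. For the uniform, Yang et al., Bazzi et al., and LECS priors, we derive a variational principle that decides which communities with order $n/d$ nodes are found. In the basic three-layer case, the sharp resolution limit of LECS is given by a conditional mutual information. We then show how to remove the bias from any prior. The modified posterior recovers a layer exactly, for every evolution and all community sizes, provided that the layer has at most as many communities as labels and that their separation is at least a constant times $\log n$.

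## 1. Introduction

Communities in social, biological, and economic systems grow, shrink, merge, and exchange members. A standard way to infer such changes is to model each layer of a temporal network by a stochastic block model (SBM) and to couple the layers through a prior on community assignments. The prior is usually a Markov process [2, 10, 14, 21]. One hopes that it helps when individual layers are ambiguous and does no harm when they are clear.

Faust, Amini, and Porter [6] found numerically that common priors can do harm. These priors put most of their mass on communities of moderate size, and the associated methods perform poorly on large and small communities. They introduced the LECS prior, whose community-size distributions are much flatter, and they proved a delocalization theorem for a two-community version of it. They also suggested that dependence on additional previous layers may improve performance. Their theorems concern the prior. The question behind them concerns the posterior: which temporal priors allow one to find communities of all sizes?

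In the present paper, we show that the answer depends on memory. Suppose that nodes that leave a community tend to return to it. A Markov prior must specify the returning nodes anew, at a cost of order $n$ in log-probability. It avoids this cost if it gives the visitors a label of their own. The posterior therefore spends labels on remembering the past. If labels are plentiful, it splits large communities. If labels are scarce, it takes them from small communities.

Our first three results hold for fixed numbers of layers and labels and for $\log n\ll d\ll n$.

- **Small communities (Theorem 4.1).** Consider any exchangeable prior with finite memory under which communities can outlast that memory. On a suitable evolution, its posterior loses a small community unless the small communities supply order $n$ nats of evidence.
- **Large communities (Theorem 4.2).** Suppose that a first-order prior does not exponentially penalize static communities of any size. Given enough labels, its posterior overestimates the number of communities whenever the limiting evolution is not Markov. For generic evolutions, the overestimate is exponential in the number of layers.
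- **Sharp limits (Theorem 5.1 and Corollary 5.3).** For the four priors in [6], one variational problem decides whether a community with order $n/d$ nodes is recovered exactly or erased, except in the case of ties. At this scale, LECS removes the bias of the uniform prior on Markov evolutions. It does not do so on generic evolutions.
- **A remedy (Theorem 6.1).** We modify an arbitrary prior so that the posterior recovers any layer whose communities have separation at least $C\log n$ and do not outnumber the labels. This result allows any number of layers, any edge probabilities, and any community sizes.

Resolution limits are well known for modularity [8, 20] and for description-length minimization in monolayer networks [17]. The latter limit caps the number of communities at order $\sqrt n$. Ours already appears with two or three communities, and for polylogarithmic degrees it erases communities with $n/\mathrm{polylog}(n)$ nodes. For monolayer Bayesian SBMs, see [9, 19] for consistency theorems and [16] for evidence thresholds. The closest negative results that we know concern mixture models, in which a nonparametric prior [15] or a misspecified likelihood [4] inflates the number of components. In our examples, the likelihood is correct, the prior has full support on a finite set, and each layer alone reveals its communities exactly. Our proofs use the testing approach of Schwartz [18] and the method of types [5].

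In Sections 2 and 3, we set up notation, priors, and networks. In Section 4, we treat general finite-memory priors. In Section 5, we derive sharp resolution limits. In Section 6, we construct priors without such limits. We conclude in Section 7 and prove technical lemmas in the appendices.

## 2. Notation

We write $[N]=\{1,\dots,N\}$. A temporal network is a sequence $A=(A^{(1)},\dots,A^{(L)})$ of simple undirected graphs on $[n]$. An assignment with $k$ labels is a matrix $g\in[k]^{n\times L}$. Its $\ell$th column is $g_{(\ell)}$, and its rows are the *trajectories* of the nodes. Labels can be unused.

The *type* $\nu_g$ is the empirical distribution of the trajectories on $[k]^L$. We write $x=(x_1,\dots,x_L)$ for a trajectory with law $\nu$. We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy in nats. For fixed $k$ and $L$, there are polynomially many types, and $\exp(nH(\nu)+O(\log n))$ assignments have type $\nu$. The analogous count holds for conditional types [5].

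A distribution $\nu$ on $[k]^L$ is a *lift* of a distribution $\mu$ on $[k_0]^L$ if there are maps $\phi_\ell:[k]\to[k_0]$ such that $\phi=(\phi_1,\dots,\phi_L)$ sends $\nu$ to $\mu$. A lift thus subdivides and renames communities. The lifts of $\mu$ form a compact set.

For single-layer assignments $g$ and $g^*$, their *table* has entries $T_{ar}=|\{i:g_i=a,\ g_i^*=r\}|$. The *impurity* of $g$ is
$$\iota(g)=\sum_a\Big(\sum_rT_{ar}-\max_rT_{ar}\Big).$$
It vanishes exactly when $g$ *refines* $g^*$, which means that each community of $g$ lies within a community of $g^*$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

## 3. Statistical Inference in Temporal Networks

We describe the posterior in Section 3.1, the priors in Section 3.2, and the networks in Section 3.3.

### 3.1. The Posterior Distribution

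Let $P_{g,\omega}$ be the law of independent SBM layers with assignment $g$ and symmetric edge-probability matrices $\omega^{(\ell)}$. As in [6], we give the entries $\omega^{(\ell)}_{rs}$ with $r\le s$ independent uniform priors. The marginal likelihood is
$$P_g(A)=\int P_{g,\omega}(A)\,d\omega=\prod_{\ell}\prod_{r\le s}\frac{m^{(\ell)}_{rs}!\,(t^{(\ell)}_{rs}-m^{(\ell)}_{rs})!}{(t^{(\ell)}_{rs}+1)!},\tag{3.1}$$
where $t^{(\ell)}_{rs}$ and $m^{(\ell)}_{rs}$ count the node pairs and the edges between labels $r$ and $s$. We use this likelihood with every prior. Because $\binom tm\omega^m(1-\omega)^{t-m}\le1$, we have
$$P_g(A^{(\ell)})\ge n^{-2k^2}\sup_\omega P_{g,\omega}(A^{(\ell)}).\tag{3.2}$$

Let $Q$ be the prior on $g$, and let $P_*$ be the true law of $A$. Define
$$\Lambda(g)=\frac{P_g(A)}{P_*(A)}=\prod_\ell\Lambda_\ell(g_{(\ell)}),\qquad Z(\mathcal B)=\sum_{g\in\mathcal B}Q(g)\Lambda(g).$$
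The posterior probability of $\mathcal B$ is $Z(\mathcal B)/Z$, where $Z$ is the sum over all assignments. The posterior *concentrates* on $\mathcal B$ if this ratio tends to $1$ in $P_*$-probability. For any event $\mathcal A$,
$$\mathbb E_*[\mathbf 1_{\mathcal A}Z(\mathcal B)]\le\sum_{g\in\mathcal B}Q(g)P_g(\mathcal A)\le Q(\mathcal B).\tag{3.3}$$

### 3.2. Community-Assignment Priors

A prior is *exchangeable* if it is invariant under permutations of the nodes. We write $Q(\nu)$ for the probability that $\nu_g=\nu$. We use three properties of a sequence of exchangeable priors.

- $Q$ has **memory $p$** if it is a mixture of exchangeable priors under which $g_{(1)},\dots,g_{(L)}$ is a Markov chain of order $p$. The transitions can depend on time and can couple all of the nodes.
- $Q$ is **size-neutral** if $Q(\nu)\ge e^{-o(n)}$, uniformly over the types of assignments that are constant in time.
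- $Q$ is **regular** with *rate* $\Psi$ if $\log Q(\nu)=-n\Psi(\nu)+O(\log n)$ uniformly over types and $|\Psi(\nu)-\Psi(\nu')|\le C\delta\log(e/\delta)$, where $\delta$ is the total-variation distance between $\nu$ and $\nu'$.

Four priors are compared in [6]. The first is uniform on assignments. Under the Yang et al. prior, nodes follow independent Markov chains with a common time-independent transition matrix. Under the Bazzi et al. prior, each node keeps its label with a layer-dependent probability and otherwise draws a label from a layer-dependent distribution. In both cases, the initial distribution and the other parameters have uniform priors. The LECS prior draws the number of nodes that leave each community, splits this number among the other communities, and then picks the nodes uniformly.

**Lemma 3.1.** *These four priors have memory $1$ and are regular, with $\Psi(\nu)=\min_{\xi}\mathrm{KL}(\nu\|\xi)$. For the uniform prior, $\xi$ is the uniform distribution. For the Yang et al. and Bazzi et al. priors, $\xi$ ranges over the corresponding Markov chains. For LECS, it ranges over all time-dependent Markov chains. The last three priors are size-neutral.*

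A *window* $W$ is a set of $p$ consecutive layers in $\{2,\dots,L-1\}$. It cuts a trajectory into a past $x_<$, a middle $x_W$, and a future $x_>$.

**Lemma 3.2.** *If $Q$ has memory $p$, then $Q(\nu)\le n^C\exp\{-nI_\nu(x_<;x_>\mid x_W)\}$ for every type $\nu$ and window $W$.*

We prove both lemmas in Appendix A.

### 3.3. Networks with Large and Small Communities

In Sections 4 and 5, we fix $k$ and $L$ and assume that $d/\log n\to\infty$ and $d/n\to0$.

A *backbone* is a deterministic assignment $g^0\in[k_0]^{n\times L}$ whose type converges to a distribution $\mu$. We call $\mu$ the *evolution* and denote its $\ell$th marginal by $\pi^{(\ell)}$. For each $\ell$, we fix a symmetric matrix $B^{(\ell)}$ with positive entries whose restriction to the support of $\pi^{(\ell)}$ has distinct rows. Let $P_0$ be the SBM law with assignment $g^0$ and edge probabilities $(d/n)B^{(\ell)}$.

We add small communities in layer $\ell$ on a set $S_\ell$ of $o(n)$ nodes. Under the true law $P_*$, edges are independent. Pairs that avoid $S_\ell$ have the same edge probabilities as under $P_0$, and the other pairs have arbitrary edge probabilities. The *evidence* $\mathcal E_\ell$ is the relative entropy of $P_*$ with respect to $P_0$ in layer $\ell$. We assume that $\mathcal E=\sum_\ell\mathcal E_\ell=O(n)$. For example, an isolated clique with $m$ nodes has evidence $O(m^2\log n+md)$.

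We also need a measure of how distinct communities are. Let $\theta(u)=\arcsin\sqrt u$. The *separation* of a single-layer SBM with community sizes $n_t\ge1$ and edge probabilities $\omega^*_{rs}$ is
$$D=\min_{r\ne s}\max_t\,\big(n_t-\mathbf 1\{t\in\{r,s\}\}\big)\big(\theta(\omega^*_{rt})-\theta(\omega^*_{st})\big)^2.$$
If there is only one community, then conditions on $D$ are vacuous. The linear-size communities of a backbone have $D\ge cd$.

**Lemma 3.3.** *For a single-layer SBM with $D\ge64$, there is an event $\mathcal G$ such that $P_*(\mathcal G^c)\le n^2e^{-D/32}$ and $P_{g,\omega}(\mathcal G)\le e^{-D\iota(g)/128}$ for all $g$ and $\omega$.*

The event $\mathcal G$ does not depend on $g$. This lets us sum over exponentially many subdivisions of a community. The next lemma reduces the posterior to a competition among lifts.

**Lemma 3.4.** *Let $Q$ be exchangeable.*

*(a) W.h.p., every $g_{(\ell)}$ that refines $g^0_{(\ell)}$ satisfies $\Lambda_\ell(g_{(\ell)})\ge e^{-\mathcal E_\ell-o(n)}$. If the type $\nu_n$ is a lift of the type of $g^0$, then w.h.p.*
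$$Z\ge Q(\nu_n)\,e^{-nH(\mu)-\mathcal E-o(n)}.$$

*(b) There is a sequence $a_n=o(n)$ with the following property. Let $\mathcal N$ be the set of $g$ for which some $\phi(g)$ differs from $g^0$ in at most $a_n$ entries. Then $Z(\mathcal N^c)\le e^{-cn\sqrt d}$ w.h.p., and, uniformly in $\nu$,*
$$Q(g\in\mathcal N,\ \nu_g=\nu)\le Q(\nu)\,e^{-nH(\mu)+o(n)}.$$

Every limit point of the types of assignments in $\mathcal N$ is a lift of $\mu$. We prove Lemmas 3.3 and 3.4 in Appendix B.

## 4. Community-Size Biases of Finite-Memory Priors

The results in this section require no formula for the prior. We consider small communities in Section 4.1 and large communities in Section 4.2.

### 4.1. Loss of Small Communities

Our test case is a set of communities that merge temporarily and then separate. This pattern also appears in standard benchmarks [12].

**Theorem 4.1.** *Let $Q$ have memory $p$, and let $W$ be a window. Suppose that there are types $\nu_n\to\nu$ with*
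$$Q(\nu_n)\ge e^{-o(n)}\quad\text{and}\quad\varrho:=I_\nu(x_<;x_>)>0.$$
*Form a backbone from an assignment of type $\nu_n$ by merging all communities in each layer of $W$. Add any small communities to these layers, with $\mathcal E\le(\varrho-\eta)n$ for some fixed $\eta>0$. Then the posterior concentrates on assignments in which some layer of $W$ has two communities with at least $cn$ nodes each.*

*Proof.* The type $\nu_n$ is a lift of the type of the backbone. By Lemma 3.4(a), w.h.p.
$$Z\ge\exp\{-nH(\mu)-(\varrho-\eta)n-o(n)\}.$$
Choose $c$ so small that $H(x_W)\le\eta/2$ whenever no layer of $W$ has two labels of mass at least $c$. Let $\mathcal B$ be the set of $g\in\mathcal N$ that violate the conclusion.

For $g\in\mathcal B$, the type of some $\phi(g)$ is within $o(1)$ of $\mu$, and $I_\mu(x_<;x_>)=\varrho$. The data-processing inequality gives
$$I_{\nu_g}(x_<;x_>\mid x_W)\ge I_{\nu_g}(x_<;x_>)-H_{\nu_g}(x_W)\ge\varrho-\eta/2-o(1).$$
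Lemmas 3.2 and 3.4(b) then yield
$$Q(\mathcal B)\le\exp\{-nH(\mu)-(\varrho-\eta/2)n+o(n)\}.$$
By (3.3) and Markov's inequality, $Z(\mathcal B)/Z\to0$ in probability. By Lemma 3.4(b), the same holds for $Z(\mathcal N^c)/Z$. ∎

The hypothesis asks only that the prior not make it exponentially unlikely for the layers on the two sides of $W$ to be related. Every size-neutral prior satisfies it with $\varrho=\log k$, by taking $k$ equal static communities.

For that backbone, place $k-1$ small communities in each layer of $W$. Every layer then has exactly $k$ communities, so $k$ is specified correctly. Nevertheless, in some layer, at most $k-2$ inferred communities are small. For instance, the small communities can be isolated cliques of any size $m$ with $md+m^2\log n=o(n)$. Increasing the memory $p$ only lengthens the merger that is needed to produce this failure.

### 4.2. Splitting of Large Communities

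It is natural to respond by supplying more labels than communities. The next theorem shows what then happens. For a window $W$ and $w\in[k_0]^W$, let $M_w$ be the matrix with entries $\mu(x_<,w,x_>)$, with rows indexed by pasts and columns indexed by futures. Define
$$R_W=\sum_w\operatorname{rank}M_w.$$
Such ranks are classical lower bounds on the number of states of a hidden Markov model [11].

**Theorem 4.2.** *Let $Q$ be size-neutral with memory $p$. Suppose that there are no small communities and that $g^0$ has at most $k$ distinct trajectories. For every window $W$, the posterior concentrates on assignments in which at least $R_W$ distinct label sequences over $W$ are each followed by at least $cn$ nodes.*

*Proof.* Labeling each node by its whole trajectory gives a static assignment that refines $g^0$. Size-neutrality and Lemma 3.4(a) imply that $Z\ge e^{-nH(\mu)-o(n)}$ w.h.p.

Let $\nu$ be a lift with $I_\nu(x_<;x_>\mid x_W)=0$. Each matrix $M_w$ is then a sum of rank-one matrices, with one for each sequence over $W$ that has positive $\nu$-mass and maps to $w$. Therefore, the $R_W$th largest mass $f(\nu)$ of a sequence over $W$ is positive. The function $f$ is continuous, so compactness gives $f\ge2c$ on all such lifts for some $c>0$.

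By compactness again, there is an $\eta>0$ such that $I_\nu(x_<;x_>\mid x_W)\ge2\eta$ on all lifts with $f\le c$. For large $n$, every $g\in\mathcal N$ with $f(\nu_g)\le c$ thus has conditional mutual information at least $\eta$. By Lemmas 3.2 and 3.4(b), these assignments have prior mass at most $e^{-nH(\mu)-\eta n+o(n)}$. We conclude as in Theorem 4.1. ∎

If $\mu$ is not Markov of order $p$, then some $M_w$ has rank at least $2$. In this case, $R_W$ exceeds the true number of sequences with positive mass, and the posterior splits a large community.

For $p=1$ and Lebesgue-almost every $\mu$, all of the matrices have full rank. If $k\ge k_0^L$, the posterior then reports at least
$$k_0^{\min(\ell,\,L+1-\ell)}$$
communities of linear size in layer $\ell$. With two true communities and nine layers, it reports at least $32$ communities in the middle layer.

The synthetic evolution in [6] has the trajectories $11111$, $11211$, $12221$, and $22222$. Suppose that each of them keeps a positive share of the nodes as $n\to\infty$. For any $k\ge4$, the Yang et al., Bazzi et al., and LECS posteriors report at least $3$, $4$, and $3$ communities in layers $2$, $3$, and $4$. The experiments in [6] use $k=2$, so they have no spare label.

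## 5. Sharp Resolution Limits

For regular priors, we can compute how much evidence a small community needs. We derive a variational principle in Section 5.1 and apply it in Section 5.2.

### 5.1. A Variational Principle

Assume that $k\ge k_0$ and that all $\pi_r^{(\ell)}$ are positive. Let $S_\ell$ be a single community, which we label $0$, with $\lceil z_\ell n/d\rceil$ nodes for a fixed $z_\ell\ge0$. Its edge probabilities are $(d/n)B^{(\ell)}_{0s}$, with fixed $B^{(\ell)}_{0s}>0$. Let $g^*$ be the resulting true assignment. Define
$$\kappa(u,v)=u\log\frac uv-u+v,\qquad \lambda_\ell=z_\ell\min_{r\in[k_0]}\sum_{s\in[k_0]}\pi^{(\ell)}_s\,\kappa\big(B^{(\ell)}_{0s},B^{(\ell)}_{rs}\big).$$
We assume that the minimum is positive, so each layer has separation at least $cd$. Changing $g^0$ on $S_\ell$ affects neither $\mu$ nor $P_*$. We can thus assume that $g^0$ places $S_\ell$ in a minimizing community $r$. We then have $\mathcal E_\ell=\lambda_\ell n+o(n)$.

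A lift is *full* in layer $\ell$ if all $k$ labels have positive mass in that layer. For a lift $\nu$ of $\mu$, define
$$F(\nu)=\Psi(\nu)+\sum_{\ell=1}^L\lambda_\ell\,\mathbf 1\{\nu\text{ is full in layer }\ell\}.\tag{5.1}$$
The first term is the prior cost of the large communities. The second term is the evidence that is lost when they occupy every label. The function $F$ is lower semicontinuous, so it attains its minimum $F_{\min}$ on a nonempty compact set $\mathcal M$.

We say that $S_\ell$ is *erased* if the posterior concentrates on assignments in which all $k$ communities in layer $\ell$ have at least $cn$ nodes. We say that layer $\ell$ is *recovered* if the posterior concentrates on assignments with $g_{(\ell)}=g^*_{(\ell)}$ up to relabeling.

**Theorem 5.1.** *In the above setting, let $Q$ be regular.*

*(a) For every $\gamma>0$, the posterior concentrates on assignments whose type is within $\gamma$ of $\mathcal M$.*

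*(b) If every element of $\mathcal M$ is full in layer $\ell$, then $S_\ell$ is erased.*

*(c) If $k=k_0+1$, $z_\ell>0$, and no element of $\mathcal M$ is full in layer $\ell$, then layer $\ell$ is recovered.*

We need to know that no subdivision into large communities can explain the edges of $S_\ell$. We prove this in Appendix C.

**Lemma 5.2.** *There is an event $\mathcal H_\ell$ that depends only on layer $\ell$, holds w.h.p., and has the following property. For each fixed $\delta>0$, we have $P_g(\mathcal H_\ell)\le e^{-\lambda_\ell n+o(n)}$, uniformly over the $g\in\mathcal N$ in which every label has at least $\delta n$ nodes in layer $\ell$.*

*Proof of Theorem 5.1.* **Step 1: A lower bound on $Z$.** Choose $\nu\in\mathcal M$ and $\phi$ with $\phi(\nu)=\mu$. By rounding, there are types $\nu_n\to\nu$ that $\phi$ sends to the type of $g^0$ and that use, in each layer, only labels that $\nu$ uses. By exchangeability and regularity, the assignments of type $\nu_n$ with $\phi(g)=g^0$ have prior mass $\exp\{-n(H(\mu)+\Psi(\nu))+o(n)\}$.

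In each layer in which $\nu$ is not full, move $S_\ell$ to an unused label. This map is at most $e^{o(n)}$-to-one and changes $Q(g)$ by a factor of $e^{o(n)}$. Each modified layer refines $g^*_{(\ell)}$, so $\Lambda_\ell\ge n^{-C}$ by (3.2). In the other layers, we apply Lemma 3.4(a). Hence, w.h.p.,
$$Z\ge\exp\{-n(H(\mu)+F_{\min})-o(n)\}.\tag{5.2}$$
In particular, the posterior concentrates on $\mathcal N$.

**Step 2: Parts (a) and (b).** The lifts at distance at least $\gamma$ from $\mathcal M$ form a compact set on which $F\ge F_{\min}+2\eta$ for some $\eta>0$. Around each such lift $\nu$, choose an open neighborhood on which $\Psi>\Psi(\nu)-\eta$ and on which the labels that $\nu$ uses have masses bounded away from $0$. Finitely many of these neighborhoods cover the compact set. For large $n$, they contain the type of every $g\in\mathcal N$ whose type has distance at least $\gamma$ from $\mathcal M$.

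Let $\mathcal B$ be the set of $g\in\mathcal N$ with type in the neighborhood of $\nu$, and let $\mathcal H=\bigcap_\ell\mathcal H_\ell$. The layers are independent under $P_g$. Equation (3.3) and Lemmas 3.4(b) and 5.2 thus give
$$\mathbb E_*[\mathbf 1_{\mathcal H}Z(\mathcal B)]\le\exp\{-n(H(\mu)+F(\nu)-\eta)+o(n)\}.$$
Markov's inequality and (5.2) prove (a). Under the hypothesis of (b), the smallest label mass in layer $\ell$ is bounded away from $0$ on the compact set $\mathcal M$. Therefore, (a) implies (b).

**Step 3: Part (c).** Fix a small $\delta>0$, and let $m=|S_\ell|$. By (a), the posterior concentrates on the $g\in\mathcal N$ in which some label has at most $\delta n$ nodes in layer $\ell$. The map $\phi_\ell$ must send the other $k_0$ labels bijectively to $[k_0]$. Consequently, $g_{(\ell)}$ differs from a relabeling of $g^*_{(\ell)}$ at $y\le2\delta n$ nodes. In this relabeling, the small label corresponds to $S_\ell$.

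We claim that $\iota(g_{(\ell)})\ge\min(y,m/2)$. Every node that wrongly has a large label contributes to the impurity. This proves the claim if more than half of $S_\ell$ has large labels. Otherwise, suppose that $y'$ nodes outside $S_\ell$ have the small label. That label then contributes at least $\min(y',m/2)$, and the claim again follows.

Replacing $g_{(\ell)}$ by the relabeled truth changes $\log Q(g)$ by at most $Cy\log(en/y)+C\log n$, whatever the other layers are. This follows from regularity and from the same continuity bound for $H$. There are at most $k!\,(ekn/y)^y$ choices of $g_{(\ell)}$, and $\Lambda_\ell(g^*_{(\ell)})\ge n^{-C}$. On the event $\mathcal G$ of Lemma 3.3, the posterior mass of the assignments with $y\ge1$ therefore has expectation at most
$$\sum_{1\le y\le2\delta n}\exp\big\{Cy\log(en/y)+C\log n-cd\min(y,m/2)\big\}.$$
The terms with $y\le m/2$ sum to $o(1)$ because $d\gg\log n$. For small $\delta$, the other terms are exponentially small because $dm\ge z_\ell n$. ∎

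### 5.2. The Uniform and LECS Priors

We now give the posterior the correct number of communities.

**Corollary 5.3.** *In the setting of Theorem 5.1, let $k=k_0+1$ and let all $z_\ell>0$.*

*(a) Under the uniform prior, $S_\ell$ is erased if $\lambda_\ell<\max_r\pi_r^{(\ell)}\log2$. Layer $\ell$ is recovered if the reverse strict inequality holds.*

*(b) Under LECS, every layer is recovered if $\mu$ is Markov.*

*(c) Under LECS, suppose that $I_\mu(x_{\ell-1};x_{\ell+1}\mid x_\ell)>0$. There is a $\Delta=\Delta(\mu)>0$ such that, if $\lambda_\ell<\Delta$, the posterior concentrates on assignments in which some layer has $k$ communities with at least $cn$ nodes each.*

*(d) Under LECS, let $L=3$ and $k_0=2$, and define*
$$\Delta=\max_{r}\ \pi_r^{(2)}\,I_\mu(x_1;x_3\mid x_2=r).$$
*Then $S_2$ is erased if $\lambda_2<\Delta$, and layer $2$ is recovered if $\lambda_2>\Delta$.*

*Proof.* A lift that is full in a layer splits exactly one community of that layer into two. A lift that is not full in a layer only renames its communities.

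(a) We have $\Psi(\nu)=L\log k-H(\nu)$. Each full layer adds at most $\max_r\pi_r^{(\ell)}\log2$ to the entropy. Independent fair splits attain these bounds simultaneously, so the minimization separates over the layers.

(b) We have $F(\mu)=0$, whereas $F>0$ at any lift with a full layer.

(c) Let $\xi_0$ be the Markov chain with the same two-layer marginals on consecutive layers as $\mu$. Then $\Psi(\mu)=\mathrm{KL}(\mu\|\xi_0)$, and this is the value of $F$ at every lift with no full layer. By assumption, there is a sequence $(a,r,b)$ over the layers $(\ell-1,\ell,\ell+1)$ with $\mu(a,r,b)>\xi_0(a,r,b)>0$.

Generate $\xi_0$ by running it backward and forward from layer $\ell$. Move a fraction $t$ of the mass of state $r$ in that layer to a new state, which goes backward to $a$ and forward to $b$. This yields a Markov chain $\xi_t$. Let $\mu_t$ be its image when we merge the new state into $r$. Then
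$$\frac{d}{dt}\mathrm{KL}(\mu\|\mu_t)\Big|_{t=0}=-\pi_r^{(\ell)}\Big(\frac{\mu(a,r,b)}{\xi_0(a,r,b)}-1\Big)<0.$$
Subdivide $\mu$ according to the conditional law of $\xi_t$ given its image. The resulting lift $\nu$ has $\Psi(\nu)\le\mathrm{KL}(\nu\|\xi_t)=\mathrm{KL}(\mu\|\mu_t)$ and has no full layer other than $\ell$. Fix a small $t$, and let $\Delta=\Psi(\mu)-\mathrm{KL}(\mu\|\mu_t)>0$. If $\lambda_\ell<\Delta$, then every minimizer has a full layer. Theorem 5.1(a) and compactness complete the argument.

(d) Here, $\Psi(\nu)=I_\nu(x_1;x_3\mid x_2)$. Let $\Delta_1$ and $\Delta_2$ be the two quantities in the maximum. By data processing, an unsplit community $r$ of layer $2$ contributes at least $\Delta_r$ to $\Psi$, with equality if layers $1$ and $3$ are unsplit. Splitting $r$ according to $x_1$ reduces its contribution to $0$. We thus compare $\Delta_1+\Delta_2$ with $\min(\Delta_1,\Delta_2)+\lambda_2$. ∎

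As an example, take two equal large communities. Suppose that a fraction $\delta$ of each visits the other in layer $2$ and returns in layer $3$. Let the edge probabilities be $p_{\rm in}$ within communities and $p_{\rm out}\ne p_{\rm in}$ between them, with both equal to fixed multiples of $d/n$. The resolution limit of LECS for a third community in layer $2$ is then
$$m_*=\frac{-\delta\log\delta-(1-\delta)\log(1-\delta)}{p_{\rm in}-p_{\rm out}-p_{\rm out}\log(p_{\rm in}/p_{\rm out})}.$$
For each fixed $\eta\in(0,1)$, a community with $(1+\eta)m_*$ nodes is recovered exactly and a community with $(1-\eta)m_*$ nodes is erased. For the uniform prior, the numerator is $\log 2$. The advantage of LECS over the uniform prior thus disappears when $\delta=1/2$.

## 6. Priors Without a Resolution Limit

The failures above arise because one set of labels must both describe communities and store the past. We now separate these roles. We give a construction in Section 6.1 and analyze it in Section 6.2.

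### 6.1. Construction and Guarantee

Let $Q_0$ be any prior on $[k]^{n\times L}$, and let $\varepsilon\in[n^{-1/4},1]$. Draw a hidden assignment $h\sim Q_0$. Independently in each layer, apply the following two steps to $h_{(\ell)}$.

1. **Reshuffling.** With probability $\varepsilon$, draw new community sizes uniformly from the weak compositions of $n$ into $k$ parts. Draw a table uniformly among those whose margins are the old and new sizes. Then draw a new assignment uniformly among those with that table.
2. **Merging.** Independently, with probability $\varepsilon$, draw $j$ uniformly from $[k]$. Put the $k$ labels in a uniformly random order, and cut the list at $j-1$ of its $k-1$ gaps, chosen uniformly. Merge the resulting groups into the labels $1,\dots,j$.

Let $Q_\varepsilon$ be the law of the output $g$. The construction combines the ideas of a hidden Markov model and of an $\varepsilon$-contaminated prior [3].

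**Theorem 6.1.** *For each $k$, there is a constant $C$ such that the following statements hold for all $n\ge2$, $L$, $Q_0$, and $\varepsilon\in[n^{-1/4},1]$.*

*(a) Let $A^{(\ell)}$ come from an SBM with at most $k$ communities, arbitrary sizes and edge probabilities, and separation $D\ge C\log n$. Let the other layers be arbitrary fixed graphs. Under $Q_\varepsilon$, the expected posterior probability that $g_{(\ell)}$ is not the true partition is at most $Cn^{-1/5}$.*

*(b) We have $Q_\varepsilon(g)\ge n^{-CL}Q_0(g)$ for all $g$. The total-variation distance between $Q_\varepsilon$ and $Q_0$ is at most $2\varepsilon L$.*

*(c) If $\varepsilon=1$, then the community sizes in each layer, given that layer's $j$, are exactly uniform on the weak compositions of $n$ into $j$ parts.*

In the example of Section 5.2, part (a) recovers a third community of any size, including a single node. The order $\log n$ cannot be lowered, even for two equal communities [1]. With $L=1$, part (a) also shows that each layer in Section 5 is recoverable by itself.

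Part (b) shows that the modification increases the description length of any network by at most $O(\log n)$ per layer. It therefore preserves the order-$n$ savings that $Q_0$ obtains from temporal dependence. For fixed $L$ and $\varepsilon=n^{-1/4}$, the community-size histograms of $Q_\varepsilon$ and $Q_0$ also converge to each other in total variation. Histograms that are arbitrarily close can thus belong to priors with very different biases.

### 6.2. Proof of Theorem 6.1

Let $K(h,\cdot)$ be the kernel of the two steps in one layer. The merging step applies each surjection $[k]\to[j]$ with probability at least $c\varepsilon$. Let $N(h,g)$ be the number of assignments that have the same table with $h$ as $g$ does. The reshuffling step selects each table with probability at least $\varepsilon(n+1)^{-k-k^2}$. Therefore,
$$K(h,g)\ge n^{-C}/N(h,g).\tag{6.1}$$
Taking $g=h$ proves the first claim in (b). The second claim holds because $g=h$ unless one of the $2L$ steps is performed.

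For (c), represent a uniform weak composition as a uniform arrangement of $n$ stars and $k-1$ bars. Deleting a uniformly chosen set of $k-j$ bars leaves a uniform arrangement with $j-1$ bars.

For (a), we drop the layer index and label the true communities $1,\dots,j$. The posterior of this layer is proportional to $q(g)\Lambda(g)$, where $q$ is a mixture of the laws $K(h,\cdot)$. The mixture weights depend only on $Q_0$ and the other layers. The next lemma holds for all weights.

**Lemma 6.2.** *Let $\mathcal B_T$ be the set of assignments that have table $T$ with $g^*$, and let $\iota$ be their common impurity. Then $q(\mathcal B_T)\le n^{C+\iota}q(g^*)$. Additionally, the refinements of $g^*$ have total $q$-mass at most $C\varepsilon^{-1}q(g^*)$.*

*Proof.* It suffices to take $q=K(h,\cdot)$. Let $V$ be the kernel that sends $g$ to a uniformly chosen assignment with which $g$ has table $T$. Let $V(g,\cdot)=0$ if there is no such assignment. When such assignments exist, their number is
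$$N_T=\prod_a\frac{(\sum_rT_{ar})!}{\prod_rT_{ar}!}\le n^{\iota}.$$
The kernel $KV$ commutes with node permutations and has total mass at most $1$. It follows that $KV(h,\cdot)$ is constant on the assignments that have a given table with $h$. Consequently,
$$\frac{K(h,\mathcal B_T)}{N_T}=KV(h,g^*)\le\frac1{N(h,g^*)}\le n^CK(h,g^*),$$
where the last step is (6.1).

If the output refines $g^*$, then so does the assignment before the merging step. Some surjection maps that assignment to $g^*$, and the merging step applies it with probability at least $c\varepsilon$. This proves the second claim. ∎

We also need the penalty that the likelihood places on an unnecessary community. We prove the following bound in Appendix D.

**Lemma 6.3.** *For large $n$, there is an event $\mathcal O$ with $P_*(\mathcal O^c)\le1/n$ such that every strict refinement $g$ of $g^*$ satisfies*
$$\mathbb E_*\big[\mathbf 1_{\mathcal O}\,\Lambda(g)/\Lambda(g^*)\big]\le n^{-1/2}(\log n)^C.$$
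*The constant $C$ and the required size of $n$ depend only on $k$.*

We now finish the proof of (a). By (3.2), $\Lambda(g^*)\ge n^{-C}$. Consider a table with impurity $\iota\ge1$. By Lemmas 3.3 and 6.2, the expected posterior mass of $\mathcal B_T$ on $\mathcal G$ is at most $n^{C+\iota}e^{-D\iota/128}$. There are at most $(n+1)^{k^2}$ tables. If $D$ is a sufficiently large multiple of $\log n$, then these terms and $P_*(\mathcal G^c)$ sum to at most $1/n$.

The remaining incorrect assignments are strict refinements. By Lemmas 6.2 and 6.3, their expected posterior mass is at most
$$n^{-1}+C\varepsilon^{-1}n^{-1/2}(\log n)^C=O(n^{-1/5}).\qquad∎$$

## 7. Conclusions and Discussion

Flat community-size distributions do not make temporal inference neutral about community sizes. An exchangeable finite-memory prior that allows persistence rewards labels that store the past, and this reward has order $n$. It can split large communities, and it competes with the evidence for small ones. Equation (5.1) measures this competition for the priors in [6]. Moving the memory into a hidden assignment removes the bias at a logarithmic cost per layer.

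Our results have limitations that suggest further work. First, Theorems 4.1, 4.2, and 5.1 fix $k$ and $L$ and assume that $\log n\ll d\ll n$. The formula for $m_*$ suggests that communities with a positive fraction of the nodes can be erased when degrees are bounded, but we have not proved this. Second, we gave each layer its own edge probabilities. Sharing them across layers, as in the original method of Yang et al. [21], restricts the available lifts and requires a separate analysis. Third, we studied the exact posterior. We do not claim that a particular Markov-chain sampler reaches it quickly, and designing an efficient sampler for $Q_\varepsilon$ is an important next step.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Each prior has memory $1$ by definition, and the claims for the uniform prior are immediate.

For the Yang et al. and Bazzi et al. priors, $Q(g)=\int\prod_i\xi_\alpha(g_i)\,d\alpha$, where $g_i$ is the trajectory of node $i$ and $\alpha$ is uniform on a product of simplices. Each $\xi_\alpha(x)$ is a nonzero polynomial in the barycentric coordinates, with nonnegative coefficients and degree at most some constant $b$. For $\alpha'=(1-\delta)\alpha+\delta\beta$, it follows that
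$$\xi_{\alpha'}\ge(1-\delta)^b\xi_\alpha,\qquad\xi_{\alpha'}\ge\delta^b\xi_\beta.\tag{A.1}$$
Let $G(\nu)=\min_\alpha\{-\sum_x\nu(x)\log\xi_\alpha(x)\}$. Take $\alpha$ to be a minimizer for $\nu_g$, set $\delta=1/n$, and vary $\beta$. This gives a parameter set of volume $n^{-C}$ on which the integrand is within a constant factor of its maximum. Hence, $\log Q(g)=-nG(\nu_g)+O(\log n)$ and $\Psi=G-H$.

Next, let $\nu$ and $\nu'$ have distance $\delta\le1/2$. Take $\alpha$ to be a minimizer for $\nu$ and $\beta$ to be the center of the parameter space. By (A.1),
$$G(\nu')\le-\sum_x\nu'(x)\log\xi_{\alpha'}(x)\le G(\nu)+C\delta\log(e/\delta).$$
The function $G$ is bounded, and $H$ obeys the same continuity bound. This proves regularity.

For LECS, the formula in Appendix A.2 of [6] gives the transition probability as a product over communities. A community with $N$ nodes, of which $v$ leave, contributes
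$$\binom{v+k-2}{v}^{-1}\int_0^1\frac{u^v(1-u)}{1-u^{N+1}}\,du$$
divided by the multinomial coefficient of its transition counts. The integral lies between $1/((v+1)(v+2))$ and $1$. The first layer has uniform sizes. Therefore,
$$\log Q(g)=-n\Big(H(x_1)+\sum_{\ell\ge2}H(x_\ell\mid x_{\ell-1})\Big)+O(\log n).$$
Subtracting $H(\nu_g)$ from the expression in parentheses gives the relative entropy from $\nu_g$ to the closest Markov chain. Regularity follows from the continuity bound for entropy.

The last three families contain all static trajectory laws, so $\Psi$ vanishes on these laws. This proves size-neutrality. ∎

*Proof of Lemma 3.2.* It suffices to consider one component of the mixture. Condition on the layers before and within $W$. The law of the later layers depends only on the layers in $W$, and it is invariant under node permutations that preserve those layers. Given also the joint type of $(x_W,x_>)$, the later layers are thus uniform on a set of size at least $n^{-C}e^{nH(x_>\mid x_W)}$. At most $e^{nH(x_>\mid x_<,x_W)}$ elements of this set yield the type $\nu$. Taking the ratio proves the claim. ∎

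## Appendix B. Proofs of Lemmas 3.3 and 3.4

For Bernoulli distributions with means $u$ and $v$, Jensen's inequality gives
$$\mathrm{KL}(u\|v)\ge-2\log\cos(\theta(u)-\theta(v))\ge(\theta(u)-\theta(v))^2.$$
Let $X$ be a sum of $N$ independent Bernoulli variables, and let its mean be $Nv$. The Chernoff–Hoeffding bound [13] states that the probability that $X/N$ deviates from $v$ as far as $u$, in the direction of $u$, is at most $e^{-N\,\mathrm{KL}(u\|v)}$. Therefore,
$$\mathbb P\big(|\theta(X/N)-\theta(v)|\ge y\big)\le2e^{-Ny^2}.\tag{B.1}$$

*Proof of Lemma 3.3.* Consider nodes $i$ and $i'$ in different true communities $r$ and $s$. Choose a community $t$ that attains the maximum in the definition of $D$. Let $N$ be the number of its nodes other than $i$ and $i'$, and let $X_i$ and $X_{i'}$ count the edges from $i$ and $i'$ to these nodes. With $y=|\theta(\omega^*_{rt})-\theta(\omega^*_{st})|$, define
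$$\mathcal G_{ii'}=\big\{|\theta(X_i/N)-\theta(X_{i'}/N)|\ge y/2\big\}.$$
Let $\mathcal G$ be the intersection of these events.

If $\mathcal G_{ii'}$ fails, then one of the two statistics deviates from its true value by at least $y/4$. By (B.1), this has $P_*$-probability at most $4e^{-D/16}\le e^{-D/32}$. A union bound proves the first claim.

If $g_i=g_{i'}$, then $X_i$ and $X_{i'}$ have the same mean under $P_{g,\omega}$. The same calculation gives $P_{g,\omega}(\mathcal G_{ii'})\le e^{-D/32}$. Within each label of $g$, choose a maximal set of disjoint pairs of nodes from different true communities. The unpaired nodes of a label lie in one true community, so there are at least $\iota(g)/2$ pairs.

Each potential edge affects the events of at most two of these pairs. Finner's inequality [7] states that, if each of a family of independent variables affects at most two events, then the probability of the intersection of the events is at most the product of the square roots of their probabilities. This proves the second claim. ∎

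*Proof of Lemma 3.4.* (a) For large $n$, the edge probabilities under $P_0$ lie in $[1/n,1/2]$. For $u\ge1/n$, we have $\log^2u\le C(\log n)(u-1-\log u)$. Apply this inequality to the ratio of $P_0$ to $P_*$ for each node pair. It shows that $\log(P_*/P_0)$ in layer $\ell$, which has mean $\mathcal E_\ell$, has variance at most $C\mathcal E_\ell\log n=o(n^2)$. Chebyshev's inequality and (3.2) give the first claim.

Given $\nu_g=\nu_n$, the assignment $\phi(g)$ is uniform among those with the type of $g^0$. It thus equals $g^0$ with probability $e^{-nH(\mu)+o(n)}$. This gives the second claim.

(b) In each layer, delete $S_\ell$ and the backbone communities with $\pi^{(\ell)}_r=0$. The remaining graph is an SBM with $D\ge cd$. Let $a_n$ be the number of deleted entries plus $Ln/\sqrt d$. If $g\notin\mathcal N$, then its impurity on the remaining nodes exceeds $n/\sqrt d$ in some layer. Lemma 3.3, equation (3.3), and Markov's inequality give the bound on $Z(\mathcal N^c)$.

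Finally, fix $\phi$ and condition on $\nu_g=\nu$. The assignment $\phi(g)$ is uniform among those of its type. If it can be within $a_n$ entries of $g^0$, then there are $e^{nH(\mu)+o(n)}$ assignments of that type, and only $e^{o(n)}$ of them are that close. Summing over the finitely many $\phi$ completes the proof. ∎

## Appendix C. Proof of Lemma 5.2

We drop the layer index. Let $\mathcal H$ be the event that the following conditions hold.

1. For all sets $X$ and $Y$ that avoid $S$ and are equal or disjoint, the number of edges between them is within $nd^{2/3}$ of its $P_*$-mean.
2. For each $i\in S$ and $s\in[k_0]$, the number of neighbors of $i$ in the true community $s$ is within $d^{3/4}(\log n)^{1/4}=o(d)$ of its $P_*$-mean, which is $d(\pi_sB_{0s}+o(1))$.

By Bernstein's inequality, these conditions fail with probabilities at most $2\cdot4^ne^{-cnd^{1/3}}$ and $2nk_0e^{-c\sqrt{d\log n}}$. Both bounds tend to $0$.

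We use the Poisson form of the Chernoff bound. A sum of independent Bernoulli variables with mean $v$ lies in a closed interval $J$ with probability at most $\exp\{-\min_{u\in J}\kappa(u,v)\}$. Fix a small $\eta>0$, an assignment $g$ as in the lemma, its map $\phi$, and any $\omega$.

Suppose first that $|n\omega_{ab}/d-B_{\phi(a)\phi(b)}|>\eta$ for some labels $a$ and $b$. Let $X$ and $Y$ consist of the nodes outside $S$ that have these labels and at which $\phi(g)$ agrees with $g^0$. Both sets have at least $\delta n/2$ nodes. Their edge count has mean of order $nd$ under $P_*$, and its mean under $P_{g,\omega}$ differs by a factor that is bounded away from $1$. Condition 1 thus gives $P_{g,\omega}(\mathcal H)\le e^{-cnd}$.

Otherwise, all entries of $\omega$ are $O(d/n)$. A node $i\in S$ then has on average $d(\pi_sB_{\phi(g_i)s}+O(\eta)+o(1))$ neighbors in community $s$ under $P_{g,\omega}$. The counts for different pairs $(i,s)$ are independent. Condition 2 gives
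$$P_{g,\omega}(\mathcal H)\le\prod_{i\in S}\exp\Big\{-d\Big(\sum_s\pi_s\kappa(B_{0s},B_{\phi(g_i)s})-C\eta-o(1)\Big)\Big\}\le e^{-n(\lambda-C\eta-o(1))}.$$
We integrate over $\omega$ and then let $\eta\to0$. ∎

## Appendix D. Proof of Lemma 6.3

Let $y^2=(2k^2+3)\log n$. We consider two kinds of edge densities:

1. the density between each pair $r\le s$ of true communities with $t_{rs}\ge1$;
2. the density from each node to the other nodes of a fixed largest true community $s_0$.

Let $\mathcal O$ be the event that each such density, which is computed from some number $t$ of node pairs, has a $\theta$-value within $y/\sqrt t$ of that of its $P_*$-mean. By (B.1), $P_*(\mathcal O^c)\le1/n$ for large $n$.

Define $w(u,t)=1/t+\sqrt{u(1-u)/t}$. Because $u=\sin^2\theta(u)$, the condition $|\theta(u')-\theta(u)|\le2y/\sqrt t$ implies that
$$|u'-u|\le Cy^2w(u,t),\qquad w(u,t)\le Cy\,w(u',t).\tag{D.1}$$
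Let $\Pi$ be the product of $w(\omega^*_{rs},t_{rs})$ over the pairs $r\le s$ with $t_{rs}\ge1$. We have $\Pi\ge n^{-2k^2}$.

With $u=m/t$, Stirling's formula gives
$$\frac{m!\,(t-m)!}{(t+1)!}\ge c\,w(u,t)\,u^m(1-u)^{t-m}.$$
Together with (D.1), this yields
$$\Lambda(g^*)\ge(Cy)^{-k^2}\Pi\quad\text{on }\mathcal O.\tag{D.2}$$

Now fix a strict refinement $g$. Let $a(r)$ be a largest label within the true community $r$. There is a used label $b$ that differs from every $a(r)$. By (B.1) and (D.1), we have $P_{g,\omega}(\mathcal O)\le2e^{-y^2}$ unless $\omega$ satisfies the following linear constraints.

1. For each $r\le s$ with $t_{rs}\ge1$, the mean density between $r$ and $s$ lies in a fixed interval of length $Cy^2w(\omega^*_{rs},t_{rs})$.
2. The mean density from a node with label $b$ to $s_0$ lies in a fixed interval of length $Cy/\sqrt n$.

The variable $\omega_{a(r)a(s)}$ occurs only in the constraint for $(r,s)$. Its coefficient is at least $1/(2k^2)$, except possibly when $r=s$ and $n_r\le k$. In that case, $w\ge k^{-2}$, and we can discard the constraint at the cost of a constant factor. The variable $\omega_{b\,a(s_0)}$ has coefficient at least $1/k$ in the second constraint.

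We integrate first over the variables $\omega_{a(r)a(s)}$ and then over $\omega_{b\,a(s_0)}$. The constraints therefore define a set of volume at most $(\log n)^Cn^{-1/2}\Pi$. Consequently,
$$\mathbb E_*[\mathbf 1_{\mathcal O}\Lambda(g)]\le\int P_{g,\omega}(\mathcal O)\,d\omega\le(\log n)^Cn^{-1/2}\Pi+2e^{-y^2}.$$
The last term is at most $\Pi/n$. Dividing by the bound in (D.2) proves the lemma. ∎
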